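# Tight error bound for the smoothing SVM algorithm with line search on the unsmoothed objective

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou et al. [Comput. Optim. Appl. 56:599–617, 2013] train the squared hinge SVM by applying Newton's method to smoothed optimality conditions. For $m$ samples, tradeoff parameter $C$ and smoothing parameter $p$, their error bound is $O(Cm/p^2)$. To avoid an integral, they recommend running the Armijo search on the unsmoothed objective. We show that this search can fail, and that the error at the end of a run is at most
$$\Big(\frac{\kappa}{4(1-\sigma)^2}+5\Big)\frac{Cm\log^2 2}{p^2},$$
where $\sigma$ is the Armijo parameter and $\kappa=1+C\|H\|_2^2$ for the data matrix $H$. Examples with two unknowns, started at the origin, attain the leading term with its constant as $m,\kappa,p^2/\kappa\to\infty$. Both results extend to a class of convex smoothing functions. The failure also occurs on every fixed data matrix with independent rows. If $C,p\to\infty$ and $p/C\to0$, the run from the origin ends at the least squares classifier in the limit. In contrast, the exact smoothed solution tends to the hard margin SVM as soon as $p/\log C\to\infty$.

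**Keywords** NSSVM · Smoothing algorithm · Error bound · Armijo line search · Lower bound

## 1 Introduction

The Support Vector Machine (SVM) with squared hinge loss can be trained by solving
$$\min_{z\in\mathbb R^n} f(z):=\frac12\|z\|^2+\frac C2\|r_+\|^2,\qquad r:=e-Hz. \tag{1}$$
Here $e$ is the vector of ones, $r_+$ is the positive part of $r$, and $H\in\mathbb R^{m\times n}$ has one row for each sample $(x_i,y_i)$. The row is $y_i[x_i^T\ 1]$ for linear classification, and $y_i[K_i\ 1]$ for nonlinear classification with kernel matrix $K$. We write $z^*$ for the solution and put $\kappa:=1+C\|H\|_2^2$.

Since $f$ is not twice differentiable, several Newton-type methods have been designed for (1). Generalized Newton methods [1, 9, 13] take their directions and their merit function from $f$. SSVM [8] takes both from a smooth approximation of $f$.

Zhou, Cui, Ye, Liu and Zhu [15] smooth the equation $\nabla f(z)=0$ and call the resulting algorithm NSSVM. They prove an error bound $\pi^2Cm/(6p^2)$, which does not depend on $H$. Their convergence theorem uses a merit function $h_p$ that contains an integral. As $h_p$ is within $O(Cm/p^2)$ of $f$, Remark 1 of [15] recommends using $f$ in the line search, and reports good experimental results. The direction and the merit function then come from different problems.

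The closest earlier work concerns line searches with errors in functions and gradients [3, 12], where convergence to a neighborhood of the solution is proved from bounds on the size of the errors. Using only the size of the gradient error here gives $O(\kappa^2Cm/p^2)$; see Remark 1 below. Line searches are also known to fail on nondifferentiable convex functions [2], but $f$ has a Lipschitz gradient. We know of no earlier analysis of the substitution proposed in [15].

In this paper, we determine how accurate NSSVM can be with this substitution.

- The error at the end of any run is $O(\kappa Cm/p^2)$, with an explicit constant.
- The leading constant is attained from the origin as $m,\kappa,p^2/\kappa\to\infty$. Consequently, for fixed $C$ and large fixed $m$, no bound independent of $H$ tends to zero as $p\to\infty$. Within the class of Definition 1, another smoothing function with the same bound on its second derivative gains less than a factor of two.
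- For every fixed $H$ with independent rows, the run from the origin ends near the least squares classifier when $1\ll p\ll C$. This includes the range $\sqrt C\ll p\ll C$, in which the bound of [15] tends to zero. Exact line search on $f$ does not help, nor does a nonmonotone search on $f$ with fixed memory.

These results do not contradict the theorems of [15], which concern the line search on $h_p$.

Section 2 recalls NSSVM. The error bound is proved in Sect. 3 and its tightness in Sect. 4. Section 5 treats data with independent rows, Sect. 6 gives a safe line search that needs no integral, and Sect. 7 concludes.

## 2 NSSVM algorithm and its line search

Let $\psi(t):=\log(1+\exp t)$ and $\psi_p(t):=\psi(pt)/p$, applied to vectors componentwise. NSSVM solves
$$G_p(z):=z-CH^T\psi_p(r)=0, \tag{2}$$
whose Jacobian is $\nabla G_p(z)=I+CH^T\Lambda H$ with $\Lambda:=\operatorname{diag}(\psi_p'(r))$. The map $G_p$ is the gradient of
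$$h_p(z):=\frac12\|z\|^2+C\sum_{i=1}^m\varphi_p(r_i),\qquad \varphi_p(t):=\int_{-\infty}^t\psi_p(u)\,du .$$

**Lemma 1** (Theorem 1 in [15]) *For the solution $\hat z$ of (2), both $\|\hat z-z^*\|^2$ and $f(\hat z)-f(z^*)$ are at most $\pi^2Cm/(6p^2)$.*

With $f$ in place of $h_p$, the algorithm of [15] reads as follows.

**Algorithm 1** NSSVM with line search on $f$

- *Step 0.* Choose $z^0$ and $\sigma\in(0,\frac12)$. Set $k:=0$.
- *Step 1.* Compute $g^k:=G_p(z^k)$. If $g^k=0$, stop.
- *Step 2.* Solve $\nabla G_p(z^k)d^k=-g^k$.
- *Step 3.* Take the largest $\lambda_k\in\{1,\frac12,\frac14,\dots\}$ with
$$f(z^k+\lambda_kd^k)\le f(z^k)+\sigma\lambda_k(g^k)^Td^k. \tag{3}$$
If there is none, the run *fails* at $z^k$.
- *Step 4.* Set $z^{k+1}:=z^k+\lambda_kd^k$ and $k:=k+1$, and go to Step 1.

We have set the stopping tolerance to zero. A test $\|g^k\|<\varepsilon$ only adds exits at points within $\varepsilon$ of $\hat z$.

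A *final point* is the last iterate of a finite run or an accumulation point of an infinite run. For a point $z$, let $g$ and $d$ be the vectors of Steps 1 and 2. We call $z$ a *stall point* if
$$\nabla f(z)^Td\ge\sigma g^Td. \tag{4}$$

## 3 Error bound for Algorithm 1

### 3.1 Smoothing functions

Our arguments apply to the following subclass of the smoothing functions of the type studied by Chen and Mangasarian [4].

**Definition 1** A function $\psi$ is *admissible* if it is convex and continuously differentiable, $\psi(t)-t_+\to0$ as $|t|\to\infty$, and $1/\psi$ is convex on $\{t\le0:\psi(t)>0\}$. We put
$$\Gamma:=\frac{\psi(0)^2}{\psi'(0)},\qquad \rho(t):=\psi(t)-t_+,\qquad \chi(t):=\psi(t)-t\psi'(t).$$

Three standard choices are admissible.

- The function of Sect. 2 satisfies $\psi\psi''\le(\psi')^2$, so $1/\psi$ is convex. It has $\Gamma=2\log^22$.
- The function $\frac12(t+\sqrt{t^2+4})$ satisfies $1/\psi(t)=\psi(-t)$. It has $\Gamma=2$.
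- Zang's function [14] equals $(t+2)^2/8$ on $[-2,2]$ and $t_+$ elsewhere. It has $\Gamma=\frac12$.

From now on $\psi$ is any admissible function and $\varphi_p$ is an antiderivative of $\psi_p$, unless stated otherwise.

**Lemma 2** *An admissible function has the following properties.*

(i) *$0\le\psi'\le1$, $\rho\ge0$ and $\psi(0)>0$. Also $\psi'(t)>0$ whenever $\psi(t)>0$.*

(ii) *$\rho(t)^2\le\Gamma\psi'(t)$ for all $t$, and $t^2\psi'(t)\le4\Gamma$ for $t<0$.*

(iii) *$\chi(t)\ge0$ for $t\ge0$. As $t\to+\infty$, both $t(1-\psi'(t))$ and $\chi(t)$ tend to zero.*

*Proof* (i) A convex function lies above its asymptotes, here $0$ and $t$, and its slope lies between theirs. If $\psi(0)=0$, then $\psi\ge t_+$ contradicts differentiability at $0$. If $\psi'(t)=0$, then $\psi$ is constant on $(-\infty,t]$, so $\psi(t)=0$.

(ii) For $t\ge0$, $\rho$ is nonincreasing and $\psi'$ is nondecreasing, which gives the first inequality. For $t<0$ with $\psi(t)>0$, convexity gives $(1/\psi)'(t)\le(1/\psi)'(0)=-1/\Gamma$. This is the first inequality, and integrating it gives $\psi(t)\le\Gamma/|t|$. Both inequalities are trivial if $\psi(t)=0$. Hence, for $t<0$,
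$$\tfrac12|t|\psi'(t)\le\psi(t/2)\le2\Gamma/|t|.$$

(iii) For $t\ge0$ we have $\frac t2(1-\psi'(t))\le\rho(t/2)$ and $\chi(t)=\rho(t)+t(1-\psi'(t))$. □

### 3.2 Error at a stall point

**Lemma 3** *If $g^k\ne0$, the run fails at $z^k$ exactly when $z^k$ is a stall point. Every final point is a stall point.*

*Proof* If (4) holds and $d\neq0$, strict convexity of $f$ excludes (3) for all $\lambda>0$. If (4) does not hold, then (3) holds strictly for small $\lambda$. A point with $g=0$ satisfies (4).

Suppose an accumulation point $\bar z$ violates (4). Some $\lambda=2^{-j}$ then satisfies (3) throughout a neighborhood of $\bar z$ on which $-g^Td$ is bounded below by a positive number. Thus $f$ decreases by a fixed amount infinitely often, which is impossible. □

**Theorem 1** *Let $\psi$ be admissible. Every stall point $z$, and hence every final point of Algorithm 1, satisfies*
$$\frac12\|z-z^*\|^2\le f(z)-f(z^*)\le\Big(\frac{\kappa}{8(1-\sigma)^2}+\frac52\Big)\frac{\Gamma Cm}{p^2}. \tag{5}$$

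*Proof* The first inequality is strong convexity. For the second, put
$$a:=\psi_p(r),\quad b_i:=\psi_p'(r_i),\quad s:=a-r_+,\quad x:=Hd,\quad \theta:=\frac1{2(1-\sigma)},\quad E:=\frac{\Gamma Cm}{p^2}.$$
Then $\theta<1$, $0\le s_i\le a_i$ and $s_i^2\le\Gamma b_i/p^2$. The Newton equation is equivalent to
$$z+d=CH^T(a-\Lambda x). \tag{6}$$
Since $\nabla f(z)=g+CH^Ts$, condition (4) is equivalent to
$$-g^Td=\|d\|^2+C\sum_ib_ix_i^2\le2\theta C\,s^Tx. \tag{7}$$
In particular $s^Tx\ge0$. Expanding the squares and using (7), we obtain
$$\|d\|^2+C\sum_{b_i>0}\frac{(b_ix_i-\vartheta s_i)^2}{b_i}\le\vartheta^2E\qquad\text{for every }\vartheta\ge\theta. \tag{8}$$
Rows with $b_i=0$ have $a_i=s_i=(r_i)_+=0$ and contribute nothing below.

Next we use weak duality. For $u\ge0$ and any $r'$, we have $\frac12\|r'_+\|^2\ge u^Tr'-\frac12\|u\|^2$. Inserting this in (1) and minimizing gives
$$f(z^*)\ge Cu^Te-\frac C2\|u\|^2-\frac12\|CH^Tu\|^2 .$$
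Therefore
$$f(z)-f(z^*)\le\frac12\|z-CH^Tu\|^2+\frac C2\|u-r_+\|^2+C\sum_{r_i<0}u_i|r_i|. \tag{9}$$
Choose $u:=(a-\Lambda x)_+$ and let $v:=(\Lambda x-a)_+$.

By (6), $z-CH^Tu=-d-CH^Tv$. Since $a_i\ge\theta s_i$, we have $v_i\le|b_ix_i-\theta s_i|$. The Cauchy–Schwarz inequality, $b_i\le1$ and (8) with $\vartheta=\theta$ give
$$\frac12\|d+CH^Tv\|^2\le\frac\kappa2\big(\|d\|^2+C\|v\|^2\big)\le\frac{\kappa\theta^2}2E .$$

Moreover $|u_i-(r_i)_+|\le|b_ix_i-s_i|$. By (8) with $\vartheta=1$, the second term in (9) is at most $E/2$. By the same estimate and Lemma 2(ii), the third term is at most
$$\sqrt E\,\Big(C\sum_{r_i<0}b_ir_i^2\Big)^{1/2}\le2E.$$
Adding the three bounds proves (5). □

*Remark 1* The gradient error $w:=CH^Ts$ satisfies $\|w\|^2=O(\kappa E)$. From this fact alone, (7) gives $\|g\|^2\le4\kappa\|w\|^2$ and an error bound $O(\kappa^2E)$. Theorem 1 removes one factor $\kappa$. The next section shows that the other cannot be removed.

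## 4 Tightness of the error bound

The example consists of two independent blocks. In block A, almost all samples of the training set arrive at the kink of the loss, and the Newton direction increases their part of $f$. In block B, a small group of samples is about to leave the active set, after which $f$ could decrease substantially. The Hessian still contains these samples, so the gain along the Newton direction is too small for the test (3).

### 4.1 Blocks with one unknown

A *block* is specified by a real number $\beta$ and finitely many pairs $(\pi_j,\tau_j)$ with $\pi_j>0$. Put $\Pi:=\sum_j\pi_j$ and
$$P(t):=\sum_j\pi_j\psi(t-\tau_j)-\beta,\qquad F(t):=\frac12\sum_j\pi_j(t-\tau_j)_+^2-\beta t .$$

Consider a sequence of parameters with $M\to\infty$, $\mu\to0$ and $\mu p^2\to\infty$, and with arbitrary $C>0$. Let $\xi:=(CM\mu)^{-1/2}$. The matrix of the block is a single column with entries $\xi\gamma_i$ of two kinds.

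- For each $j$, there are $\lfloor\pi_jM\rfloor$ rows with $\gamma_i=1+\tau_j/p$.
- There are $l$ *auxiliary rows* with $\gamma_i=c$. Here $l/M$ has a finite positive limit, and $c=O(\mu+1/p)$ is the small root of
$$\frac lM\,c(1-c)=\mu-\frac\beta p. \tag{10}$$

We describe the unknown $z$ by the coordinate $t:=p(1-\xi z)$. Newton's method is invariant under this change of variable.

**Lemma 4** *Along such a sequence the following statements hold.*

(i) *The first two derivatives of $\frac{p^2}{CM}h_p$ in $t$ converge to $P$ and $P'$, and the derivative of $\frac{p^2}{CM}f$ converges to $F'$, uniformly on bounded sets.*

(ii) *The full Newton step from $z=0$ arrives at a point whose coordinate tends to $t_1:=(\beta+\sum_j\pi_j\tau_j)/\Pi$. For this step $-g^Td\sim\Pi CM$, and the decrease of $f$ is asymptotic to $\Pi CM/2$.*

(iii) *$C\|H\|_2^2\sim\Pi/\mu$. If $\beta<0$ and the coordinate of $z$ stays bounded, then $|z-z^*|^2\ge(1-o(1))\beta^2CM/(\mu p^2)$.*

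*Proof* (i) Direct differentiation gives
$$\frac{d}{dt}\,\frac{p^2h_p}{CM}=\mu(t-p)+\frac1M\sum_i\gamma_i\,\psi\big(p(1-\gamma_i)+\gamma_it\big). \tag{11}$$
For rows of the first kind, the argument of $\psi$ tends to $t-\tau_j$. For auxiliary rows it tends to $+\infty$, so by (10) they contribute $p\mu-\beta+o(1)$. Thus (11) tends to $P(t)$. Differentiating (11) gives the limit $P'$, since $\mu,c\to0$. Replacing $\psi$ by the plus function gives $F'$.

(ii) The origin has $t=p$, where all arguments in (11) equal $p$. Both $S_1:=\frac1M\sum_i\gamma_i$ and $S_2:=\frac1M\sum_i\gamma_i^2$ tend to $\Pi$. By Lemma 2(iii), the Newton step arrives at
$$p-\frac{\psi(p)S_1}{\mu+\psi'(p)S_2}=\frac{p(\mu+S_2-S_1)+o(1)}{\Pi+o(1)},$$
which tends to $t_1$ by (10). Also
$$-g^Td=\frac{CM}{p^2}\cdot\frac{\psi(p)^2S_1^2}{\mu+\psi'(p)S_2}\sim\Pi CM.$$
During the step, residuals of the first kind fall from $1$ to $O(1/p)$, auxiliary residuals change by $o(1)$, and the regularizer remains $o(CM)$. This gives the decrease of $f$.

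(iii) We have $C\|H\|_2^2=S_2/\mu$. If $\beta<0$, all $\gamma_i$ are eventually positive. In the analogue of (11) for $f$, drop the rows of the first kind and use $u_+\ge u$ for the others. This gives
$$\frac d{dt}\,\frac{p^2f}{CM}\ge\Big(\mu+\frac{lc^2}M\Big)t-\beta\qquad\text{for all }t .$$
Since $c^2=o(\mu)$, the coordinate of $z^*$ satisfies $t^*\le-(1-o(1))|\beta|/\mu$. Finally, $|z-z^*|^2=CM\mu(t-t^*)^2/p^2$. □

### 4.2 An example attaining the bound

**Theorem 2** *Let $\psi$ be admissible, $\sigma\in(0,\frac12)$ and $\delta\in(0,1)$. There is a number $N$ with the following property. Whenever $C>0$ and $\min\{m,\kappa_0,p^2/\kappa_0\}\ge N$, there is $H\in\mathbb R^{m\times2}$ with $\kappa\le\kappa_0$ on which Algorithm 1, started at $z^0=0$, takes two full steps and fails at $z^2$, and*
$$f(z^2)-f(z^*)\ge\frac12\|z^2-z^*\|^2\ge(1-\delta)^3\,\frac{\kappa_0}{8(1-\sigma)^2}\,\frac{\Gamma Cm}{p^2}. \tag{12}$$

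*Proof* It suffices to show that the construction eventually works along any sequence with $m,\kappa_0,p^2/\kappa_0\to\infty$.

*Choice of the data.* Let $\theta:=1/(2(1-\sigma))$ and $\omega_A:=1-\delta/2$. Fix $T>0$ so large that
$$\omega_B:=\frac{(1-\delta)\theta^2\Gamma}{T^4}<\frac\delta2,\qquad (1-\delta)\frac{(1+\psi(T)/T^2)^2}{\psi'(T)}<\omega_A. \tag{13}$$
Put $\beta_A:=(1-\theta)\psi(0)$, so that $0<\beta_A\le\psi(0)/2$. We have $\chi(\beta_A)>\psi(0)-\beta_A\ge\beta_A$, and $\chi(t)\to0$ as $t\to\infty$. Hence $\chi(\bar t)=\beta_A$ for some $\bar t>\beta_A$.

Let $q:=T^2+T$, and let $\eta>0$ be a small constant to be fixed below. The two blocks are:

| Block | $M$ | $\beta$ | Pairs $(\pi_j,\tau_j)$ |
|---|---|---|---|
| A | $\omega_Am$ | $\beta_A$ | $(1,0)$, $(\eta,(\bar t-\beta_A)/\eta)$ |
| B | $\omega_Bm$ | $-T^2$ | $(1,0)$, $(\eta,q/\eta)$, $(\eta,2q/\eta^2)$ |

Both use $\mu:=1/((1-\delta)\kappa_0)$, and $H$ is block diagonal. Since $\omega_A+\omega_B<1$, a positive fraction of the $m$ rows remains when $\eta$ is small. These are divided evenly between the blocks as auxiliary rows. By Lemma 4(iii), $\kappa\sim(1+2\eta)(1-\delta)\kappa_0$, so eventually $\kappa\le\kappa_0$ if $\eta$ is small.

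*The first two Newton points.* In each block, Lemma 4 shows that two full steps lead to coordinates tending to $t_1$ and $t_2:=t_1-P(t_1)/P'(t_1)$, provided $P'(t_1)>0$. These numbers depend on $\eta$ but not on the sequence, and we now let $\eta\to0$. On bounded sets,
$$P\to\psi-\beta,\qquad P'\to\psi',\qquad F'\to t_+-\beta. \tag{14}$$

In block A, $t_1=\bar t/(1+\eta)\to\bar t$. Since $\chi(\bar t)=\beta_A$, it follows that $t_2\to0$.

In block B, $t_1=(T+2q/\eta)/(1+2\eta)\sim2q/\eta$, and $P'(t_1)\to1$. The three pairs contribute the following amounts to the intercept $P(t_1)-t_1P'(t_1)$ of the tangent:
$$\chi(t_1)\to0,\qquad \eta\chi(t_1-q/\eta)-q\psi'(t_1-q/\eta)\to-q,$$
$$\eta\psi(t_1-2q/\eta^2)-\eta t_1\psi'(t_1-2q/\eta^2)\to0 .$$
The intercept therefore tends to $T^2-q=-T$, and $t_2\to T$. In both blocks, $P'(t_1)$ and $P'(t_2)$ are positive for small $\eta$.

*Both steps are accepted.* For the first step, the ratio of the decrease of $f$ to $-g^Td$ tends to $\frac12>\sigma$ by Lemma 4(ii). For the second step, this ratio tends to
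$$\frac{\sum\omega\,(F(t_1)-F(t_2))}{\sum\omega\,P'(t_1)(t_1-t_2)^2},$$
where the sums run over the two blocks. As $\eta\to0$, the terms of block A stay bounded. Those of block B are asymptotic to $\omega_Bt_1^2/2$ and $\omega_Bt_1^2$, and $t_1\to\infty$. Thus the ratio exceeds $\sigma$ for small $\eta$.

*The third line search fails.* At $z^2$, Lemma 4(i) gives
$$\frac{p^2}{Cm}\big(\nabla f^Td-\sigma g^Td\big)\to\omega_AD_A+\omega_BD_B,\qquad D:=\frac{(\sigma P(t_2)-F'(t_2))P(t_2)}{P'(t_2)} .$$
By (14), $P(t_2)-F'(t_2)-\rho(t_2)\to0$ as $\eta\to0$. In block A we have $P(t_2)\to\theta\psi(0)$, and in block B we have $P(t_2)\to\psi(T)+T^2$. Using $1-\sigma=1/(2\theta)$ and $\rho\ge0$, we obtain
$$\lim_{\eta\to0}D_A=\frac{\theta\Gamma}2,\qquad \lim_{\eta\to0}D_B\ge-\frac{(\psi(T)+T^2)^2}{2\theta\psi'(T)} .$$
By (13), $\omega_AD_A+\omega_BD_B>0$ for small $\eta$.

Now fix $\eta$ so small that all the preceding requirements hold. Far enough along the sequence, (4) holds strictly at $z^2$, and the run fails there.

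*The error.* Lemma 4(iii) for block B gives
$$\|z^2-z^*\|^2\ge(1-o(1))\frac{T^4C\omega_Bm}{\mu p^2}=(1-o(1))(1-\delta)^2\theta^2\kappa_0\frac{\Gamma Cm}{p^2},$$
which implies (12). □

*Remark 2* The inequalities deciding the three line searches are strict, so the failure persists under sufficiently small perturbations of $H$ and $z^0$. If the data are built with $\theta=\frac12$, the same proof gives $\nabla f(z^2)^Td^2>0$, and (12) holds with $8$ in place of $8(1-\sigma)^2$. Every positive step along $d^2$ then increases $f$.

*Remark 3* The example can be realized as a linear SVM with bias when $m$ is even and $\kappa_0\ge1+Cm$. The latter condition is necessary for any matrix with a bias column. Take $H$ from Theorem 2 with $m/2$ rows and parameter $2C$, and use the samples $(H_i^T,1)$ and $(-H_i^T,-1)$. The bias column is orthogonal to the other columns. By symmetry, the bias is zero at the solution and at all iterates, so the run is unchanged.

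### 4.3 Consequences

**Corollary 1** *Fix an admissible $\psi$ and $\sigma\in(0,\frac12)$. For all $C>0$ and all sufficiently large $m$, $\kappa_0$ and $p$, the supremum of $f(z)-f(z^*)$ over matrices with $\kappa\le\kappa_0$ and final points $z$ of runs from the origin is*
$$\Theta\big(Cm\min\{1,\kappa_0/p^2\}\big).$$

*Proof* The upper bound follows from Theorem 1 and $f(z)\le f(0)=Cm/2$. For the lower bound, take $N$ from Theorem 2 with $\delta=\frac12$, and apply that theorem with $\min\{\kappa_0,p^2/N\}$ in place of $\kappa_0$. □

Thus, without a restriction on $H$, a fixed fraction of $f(0)$ can remain as error however large $p$ is. A different smoothing function of equal smoothness helps very little.

**Corollary 2** *If $\psi$ is admissible and $\psi'$ is $L$-Lipschitz, then $\Gamma\ge1/(32L^2)$. For $L=\frac14$, the value for the function used in [15], Zang's function attains equality. The leading constant in (5) can therefore be improved by the factor $4\log^22<2$ and no more within this class.*

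*Proof* Let $b:=\max\{\psi'(0),1-\psi'(0)\}\ge\frac12$. From
$$\psi(0)=\int_{-\infty}^0\psi'=\int_0^\infty(1-\psi')$$
we obtain $\psi(0)\ge b^2/(2L)$. Hence $\Gamma\ge b^3/(4L^2)\ge1/(32L^2)$. □

## 5 Kernel versions and the least squares classifier

The data in Theorem 2 depend on $p$. In this section $H$ is any fixed matrix with independent rows. This covers the full Gaussian kernel model of [15] on every training set with distinct inputs, because $K$ is then nonsingular. Define
$$Q:=HH^T,\qquad \alpha:=Q^{-1}e,\qquad z^{LS}:=H^T\alpha,\qquad z^{HM}:=\arg\min\{\|z\|:Hz\ge e\}.$$
Thus $z^{HM}$ is the hard margin SVM. The point $z^{LS}$ is the minimum norm solution of $Hz=e$, the interpolating limit of a least squares classifier (cf. [11]).

By the optimality conditions, the two coincide exactly when $\alpha\ge0$; see [7]. They can be almost orthogonal: the rows $(1,0)$ and $(2,\delta)$ give $z^{HM}=(1,0)^T$ and $z^{LS}=(1,-1/\delta)^T$.

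The usual penalty argument shows that
$$z^*\to z^{HM}\quad\text{and}\quad f(z^*)\to\tfrac12\|z^{HM}\|^2\qquad(C\to\infty). \tag{15}$$
Indeed, $f(z^*)\le\frac12\|z^{HM}\|^2$, so every accumulation point of $z^*$ satisfies $Hz\ge e$ and has norm at most $\|z^{HM}\|$.

We also consider the nonmonotone search of [5] with memory $J\ge0$. It replaces $f(z^k)$ in (3) by $\max_{0\le j\le\min\{k,J\}}f(z^{k-j})$. Algorithm 1 is the case $J=0$.

**Theorem 3** *Fix $H$ with independent rows, an admissible $\psi$ and $\sigma\in(0,\frac12)$. Let $z^0=0$ and $C,p\to\infty$.*

(i) *If $p/C\to\infty$, the final points of Algorithm 1 tend to $z^{HM}$.*

(ii) *If $p/C\to0$ and the memory $J\ge0$ is fixed, the run eventually takes $J+1$ full steps and then fails, and $z^{J+1}\to z^{LS}$.*

(iii) *Let $p/C\to0$, and choose any steps $\lambda_k\ge0$ along the Newton directions such that $f(d^0)\ge f(z^1)\ge f(z^2)\ge\cdots$, for example by exact line search on $f$. Then $\sup_{k\ge1}\|z^k-z^{LS}\|\to0$.*

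*Proof* Part (i) follows from (15) and Theorem 1, whose bound is $O(C^2/p^2)$.

Let $p/C\to0$. By (6), all iterates lie in the row space of $H$, where $z=H^TQ^{-1}(e-r)$. With $f_0:=\frac12\alpha^Te>0$ and $x=Hd$, equations (1) and (6) become
$$f(z)=f_0-\alpha^Tr+\frac12r^TQ^{-1}r+\frac C2\|r_+\|^2, \tag{16}$$
$$\big(\Lambda+Q^{-1}/C\big)\,px=\psi(pr)-\frac pC\,Q^{-1}(e-r). \tag{17}$$
Applying (17) at $r=e$ shows that the residual at the point $d^0$ is
$$\bar r=-\frac{\chi(p)}{p\psi'(p)}\,e+O(1/C).$$
By Lemma 2(iii), $p\bar r\to0$ and $\|\bar r_+\|=O(1/C)$. Hence
$$p\big(f(d^0)-f_0\big)\to0. \tag{18}$$

(ii) The first full step is accepted, since $-(g^0)^Td^0\sim Cm$ and $f(0)-f(d^0)\sim Cm/2$.

Define $t_1:=0$ and $t_{k+1}:=t_k-\psi(t_k)/\psi'(t_k)$. All $\psi(t_k)$ are positive. Otherwise, at the first zero $t_{k+1}$, the function $\psi$ would agree with a tangent of positive slope on $[t_{k+1},t_k]$, although $\psi'(t_{k+1})=0$. So the sequence $t_k$ is strictly decreasing.

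If full steps are taken, (17) gives, by induction for each fixed $k\ge1$,
$$pr^k\to t_ke,\qquad px^k\to\frac{\psi(t_k)}{\psi'(t_k)}\,e .$$
In particular $z^k\to z^{LS}$. Since $t_k\le0$, both $-(g^k)^Td^k$ and $C(s^k)^Tx^k$ are asymptotic to $Cm\psi(t_k)^2/(p^2\psi'(t_k))$. As $2\theta>1$, inequality (7) eventually holds, so $z^k$ is a stall point with $g^k\ne0$. Moreover, by (16) and (18),
$$p\big(f(z^k)-f_0\big)\to-2f_0t_k,$$
and this limit is strictly increasing in $k$.

For $1\le k\le J$, the reference value in the search is at least $f(0)=Cm/2$, whereas $f(z^k+d^k)=O(1)$ and $(g^k)^Td^k=o(C)$. The full step is therefore accepted. For $k=J+1$, the reference value is $f(z^{J+1})$. The test is then (3), and it fails by Lemma 3.

(iii) Fix $\eta>0$. By (16), $p(f-f_0)$ tends to $2f_0\eta$ at $(1+\eta/p)d^0$ and to $+\infty$ at $(1-\eta/p)d^0$. Convexity, (18) and $f(z^1)\le f(d^0)$ imply that eventually $|\lambda_0-1|<\eta/p$. Since $\eta$ is arbitrary, $pr^1\to0$.

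The convex cone $\mathcal K:=\{x:\alpha^Tx\ge f_0\|x\|/\sqrt m\}$ contains $e$ in its interior. By (17), there is $\eta_0>0$ such that, far enough along the sequence, $p\|r\|\le\eta_0$ implies $x\in\mathcal K$.

Suppose $p\|r^j\|\le\eta_0$ for $1\le j\le k$. Then $r^1-r^{k+1}=\sum_{j=1}^k\lambda_jx^j\in\mathcal K$. Also $f_0-\alpha^Tr^{k+1}\le f(z^{k+1})\le f(d^0)$ by (16). Therefore
$$\frac{f_0}{\sqrt m}\|r^1-r^{k+1}\|\le\alpha^Tr^1+f(d^0)-f_0=o(1/p).$$
The right side does not depend on $k$. The induction thus continues for all $k$, and $\sup_{k\ge1}p\|r^k\|\to0$. □

The smoothed equation itself needs a much smaller $p$. This is a version of the margin maximizing property of losses with exponential tails [10].

**Theorem 4** *Fix $H$ with independent rows, let $\psi(t)=\log(1+\exp t)$, and let $C,p\to\infty$. Then $\hat z\to z^{HM}$ if and only if $p/\log C\to\infty$.*

*Proof* With $\varphi_p$ as in Sect. 2, we have $\frac12t_+^2\le\varphi_p(t)\le\exp(pt)/p^2$. Put $\delta:=(\log C)/p$. All residuals at $(1+\delta)z^{HM}$ are at most $-\delta$, so
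$$f(\hat z)\le h_p(\hat z)\le h_p\big((1+\delta)z^{HM}\big)\le\frac12(1+\delta)^2\|z^{HM}\|^2+\frac m{p^2}.$$
If $\delta\to0$, then (15) and strong convexity give $\hat z\to z^{HM}$.

Conversely, let $\hat z\to z^{HM}$. Some row has $H_iz^{HM}=1$, so its residual $\hat r_i$ tends to zero. By (2), $C\psi_p(\hat r)=Q^{-1}H\hat z$ is bounded. Since $\psi(t)\ge\frac12\exp(-|t|)$, it follows that
$$\log C\le p|\hat r_i|+\log p+O(1)=o(p).\qquad\square$$

Hence, on every such data set with $z^{LS}\ne z^{HM}$, the change of merit function moves the threshold for $p$ from $\log C$ to $C$.

## 6 A line search without the integral

The integral can be avoided with no loss of accuracy by testing derivatives instead of function values, an idea used in the approximate Wolfe conditions of Hager and Zhang [6]. Fix an integer $R>1/(1-2\sigma)$ and replace (3) by
$$\frac1R\sum_{j=1}^RG_p\Big(z^k+\frac jR\lambda_kd^k\Big)^Td^k\le\sigma(g^k)^Td^k. \tag{19}$$
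Once $Hd^k$ is known, each trial costs $O(Rm+n)$ operations.

**Proposition 1** *Let $\psi$ be admissible with Lipschitz derivative. With the test (19), the line search never fails, and the iterates converge quadratically to $\hat z$ from every starting point.*

*Proof* The function $\lambda\mapsto G_p(z+\lambda d)^Td$ is nondecreasing. Its right Riemann sum therefore bounds its integral from above, so (19) implies the Armijo inequality for $h_p$. The function is at most $(1-\lambda\kappa)g^Td$, so (19) holds for $\lambda\le(1-\sigma)/\kappa$. It follows that $(g^k)^Td^k\to0$ and $z^k\to\hat z$.

Near $\hat z$, the left side of (19) at $\lambda_k=1$ equals $(\frac12-\frac1{2R}+o(1))(g^k)^Td^k$. Full Newton steps are therefore eventually accepted. □

## 7 Conclusion

Running the line search of NSSVM on the unsmoothed objective multiplies its error bound by a factor of order $\kappa$. For every admissible smoothing function, the worst-case error from the origin is asymptotic to $\Gamma\kappa Cm/(8(1-\sigma)^2p^2)$ as $m,\kappa,p^2/\kappa\to\infty$. On fixed data with independent rows, the run ends at the least squares classifier in the limit $C,p\to\infty$, $p/C\to0$. The test (19) restores the guarantee of [15].

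The checkerboard runs in [15] use $p=10^8$ and $C=10^4$, and the small gradients reported there show that they ended close to the solution. Our lower bounds concern the worst case and the range $p\ll C$. They do not cover line searches that allow a fixed additive increase of $f$, as in [3], whose exact worst-case error for NSSVM we leave open.
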